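# Second Opinions in the Secretary Problem: The Optimal Use of a Budget of Noisy Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benomar and Perchet study a secretary problem in which an oracle, correct with probability $p$, can be asked $B$ times whether a better applicant is still to come. Their algorithm asks about each applicant at most once, and for $p<1$ its failure probability stays bounded away from zero for every budget. We ask what the same budget can achieve if a question may be repeated. We show that the optimal failure probability is $\Theta(\sqrt{DB}\,e^{-\sqrt{DB}})$, where $D=(2p-1)\ln\frac{p}{1-p}$. The same rate is the optimal loss for prophet inequalities with this oracle. If the budget only has to hold in expectation, asymptotically half as many queries are necessary and sufficient. If the accuracy improves over time, only its initial value affects the exponent.

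## 1 Introduction

Learning-augmented algorithms use predictions to improve on worst-case guarantees [16, 19]. When each prediction has a cost, the algorithm must also decide where to spend them. Benomar and Perchet [1] study this decision for ski rental, the secretary problem and scheduling, under a fixed budget of queries.

A budget of *noisy* predictions raises a further question. After a doubtful answer, the algorithm could ask again. A second opinion makes the current decision safer, but leaves fewer queries for later decisions, whose number is unknown. We determine how to resolve this tradeoff in two classical stopping problems.

**Secretary problem** There are $N$ applicants, who arrive in uniformly random order. The algorithm sees their relative ranks, must hire or reject each one on arrival, and succeeds if it hires the best. Without advice, the optimal success probability tends to $1/e$. In [1], the algorithm may ask $B$ times whether someone better than the current applicant will arrive, and each answer is independently correct with probability $p$. The guarantee proved there saturates: for $p=0.9$, it tends to about $0.52$ as $B\to\infty$.

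**Prophet inequality** Independent nonnegative values with known distributions arrive in a fixed order. The algorithm selects one of them online, and its expected value is compared with the expected maximum. Without advice, the best possible ratio is $1/2$ [14]. With $B$ calls to the error-free version of the same oracle, Har-Peled, Harb and Livanos [11] obtain the ratio $1-e^{-B/e+o(B)}$.

### 1.1 Organization and contributions

Throughout, we write
$$\Psi(b)=\sqrt b\,e^{-\sqrt b}.$$

In Section 2, we prove that the optimal failure probability in the secretary problem lies between $\Psi(DB)/7$ and $\kappa\,\Psi(DB)$, where $\kappa$ depends only on the oracle. Equivalently, the smallest budget that guarantees failure probability at most $\delta$ for every $N$ is
$$\frac1D\Big(\ln\frac1\delta+\ln\ln\frac1\delta+O(1)\Big)^2 .$$
The result covers oracles with any finite set of answers, such as recommendations with a confidence level, provided that no answer is conclusive. The algorithm runs sequential tests whose required confidence depends on the time and on the effort already spent. The lower bound keeps its order even if perfect information becomes free after the first one percent of the applicants. We deduce that an accuracy that improves over time does not improve the exponent. We also show that the exponent is attainable without knowing $p$.

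For comparison, consider the direct approach of majority votes. With $k$ exact queries, a single-threshold rule fails with probability $e^{-k/e+o(k)}$ [8, 11]. A vote among $r$ answers errs with probability at most $e^{-rH}$, where $H=-\frac12\ln(4p(1-p))$. Taking $k=B/r$ and optimizing the union bound gives the exponent $\sqrt{HB/e}$. Since $D\ge 2H$, this guarantee needs at least $2e\approx5.4$ times as many queries as the optimum, asymptotically.

In Section 3, we constrain only the expected number of queries. The optimal failure probability becomes $\Theta(\Psi(2DB))$, so a hard budget costs an asymptotic factor of exactly $2$ in queries.

In Section 4, we show that the optimal ratio for prophet inequalities with $B$ noisy queries is $1-\Theta(\Psi(DB))$.

All proofs are in the appendix.

### 1.2 Related work

Limited predictions have been studied for caching [12] and scheduling [1, 2], and priced predictions for ski rental [4]. Predictions that are correct with a given probability appear in [9] and, for the secretary problem, in Dütting et al. [5], where each applicant comes with one signal.

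Besides [1], the closest work is that of Moustakides, Liu and Milenkovic [18]. They consider a budget of queries to an oracle with random answers, and derive the optimal rule by dynamic programming when each applicant is queried at most once. Under that restriction the failure probability cannot tend to zero (Section 2.2). With an error-free oracle, repetition is useless and the problem is the multiple-choice problem of Gilbert and Mosteller [8], whose value was characterized by Matsui and Ano [17]. Recent work considers other kinds of side information, including ordinal queries [20] and stochastic precursors [6]. We know of no earlier bounds on the optimal use of repeated noisy queries in either of our two problems.

Repeating noisy queries is standard in offline computation [7], where the divergence $D$ also governs the cost of computing OR and MAX [22]. Our individual tests are Wald's [21]. The new difficulty is to divide a hard budget online among a random number of tests. This resembles the bomber problem [13], except that here only the last encounter counts. Our Poisson representation of records is classical (compare the subdivision argument in [17]), and its use for prophet inequalities follows Harb [10].

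## 2 Secretary problem with $B$ noisy predictions

The oracle is given by two distinct distributions $P_0,P_1$ with full support on a finite set. A query on the current applicant returns a fresh independent sample from $P_1$ if some later applicant is better, and from $P_0$ otherwise. The algorithm knows $N$, $P_0$ and $P_1$, and may be randomized. It may query the current applicant several times, but makes at most $B$ queries in every execution.

Let $\ell=\ln(P_1/P_0)$ be the log-likelihood ratio of an answer, and define
$$D=\mathrm{KL}(P_1\|P_0),\qquad c=\max_y|\ell(y)|,\qquad H=-\ln\sum_y\sqrt{P_0(y)P_1(y)}.$$
Jensen's inequality gives $D\ge2H>0$. The *$p$-accurate oracle* of [1] has answers in $\{0,1\}$ and $P_1(1)=P_0(0)=p$. For $p\in(1/2,1)$, it gives the values of $D$ and $H$ stated above. We also set
$$a=\frac{2c^2}{D},\qquad A=\frac{3}{2H}+\frac1c,\qquad \gamma=a+3DA,\qquad \kappa=e^{c+\gamma}.$$

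Let $\delta(B)$ be the supremum over $N$ of the optimal failure probability with $N$ applicants.

**Theorem 2.1.** *If $DB\ge1$, then*
$$\frac17\sqrt{DB}\;e^{-\sqrt{DB}}\ \le\ \delta(B)\ \le\ \kappa\sqrt{DB}\;e^{-\sqrt{DB}}.$$

We have not optimized $\kappa$, and the upper bound is informative only when $DB$ is large. For the $p$-accurate oracle, $\gamma\to22$ as $p\to1/2$. Thus, for any $p_0<1$, the two bounds match up to a constant uniformly over $p\in(1/2,p_0]$.

### 2.1 Sequential tests with a decreasing credit

A *record* is an applicant who is better than all earlier ones. The best applicant is the last record. A *Poisson labelling* gives each record, on arrival, a label in $(0,\infty]$. We require that the instance and the labels can be coupled with a unit-rate Poisson process $\Pi$ on $(0,\infty)$ so that:

- the labels are non-increasing in time;
- the finite labels are distinct points of $\Pi$;
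- the last record has label $\min\Pi$.

**Lemma 2.2.** *Give a record at position $t$ the label $\ln\frac{N}{t-U_t}$, where the $U_t$ are independent and uniform on $(0,1)$. This is a Poisson labelling.*

We first describe the idea of the algorithm. The label of the best applicant has density $e^{-s}$. To fail with probability of order $Le^{-L}$, we can ignore labels above $L$ and tolerate a probability $e^{s-L}$ of wrongly rejecting at label $s$. This tolerance only has to hold on average over the past. The algorithm can therefore demand more evidence when it has spent little, and less when it has spent much.

It records its spending in a credit $C$. The update uses the increasing bijection
$$\varphi:(0,2L]\to(0,2L],\qquad \varphi(J)=J\ln\frac{2eL}{J}.$$
Informally, $\varphi^{-1}(C)$ is the number of further tests for which the algorithm is saving.

**Algorithm 1:** CREDIT

```
Input: budget B with sqrt(DB) > γ, a Poisson labelling
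1  L ← sqrt(DB) − γ;  C ← 2L
2  for each record, with label s, do       (non-records are rejected)
3      m ← C − 2·sqrt(L·s) − c
4      if m ≤ 0 then reject the record
5      else
6          J ← φ^{-1}(C);  W ← 0;  n ← 0
7          while W < m and n < floor(A·C) do
8              query the oracle;  W ← W + ℓ(answer);  n ← n + 1
9          if W < m then hire the record and stop
10         else reject the record;  C ← C − D·n/(J + a)
```

The algorithm never checks its total number of queries. The next lemma shows that it does not need to.

**Lemma 2.3.** *For every sequence of labels and answers, CREDIT makes at most $B$ queries.*

The analysis of the error rests on three properties of a single step.

**Lemma 2.4.** *Suppose that CREDIT reaches a record with label $s<L$ while its credit is $C$. The following hold conditionally on the instance, the labels, $\Pi$ and all earlier answers.*

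1. *If the record is the best applicant, it is rejected with probability at most $e^{-C+2\sqrt{Ls}+c}$.*
2. *If it is not the best, it is hired with probability at most $e^{-C}$.*
3. *If it is not the best, the new credit $C'$ satisfies $\mathbf E[e^{-C'}\mathbb 1(\text{rejected})]\le e^{-C}\sqrt{L/s}$.*

The factor $\sqrt{L/s}$ in the third statement does not depend on the credit. The effects of successive records therefore multiply, and the expectation of their product over $\Pi$ has a closed form.

**Lemma 2.5.** *With any Poisson labelling, the failure probability of CREDIT given $\min\Pi=s$ is at most*
$$g(s)=\min\{1,\ e^{-L}+e^{c+s-L}\}.$$
*Moreover, $\mathbf E[g(\min\Pi)]\le\kappa\,\Psi(DB)$.*

These lemmas prove the upper bound of Theorem 2.1 when $\sqrt{DB}>\gamma$. When $1\le\sqrt{DB}\le\gamma$, that bound exceeds $1$.

### 2.2 No algorithm does better

Fix an algorithm and a block of positions $T=\{M_0+1,\dots,M\}$, with $1\le M_0<M\le N/2$. Let $\mathcal R$ be the set of records in $T$. The *null run* is the execution in which every answer is drawn from $P_1$. For nonempty $U\subseteq T$, let $\nu(U)$ be the expected number of queries that the null run spends on applicant $\max U$, given $\mathcal R=U$.

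Relative ranks are independent and the algorithm is online. This expectation is therefore unchanged if we condition on a different pattern of records after $\max U$. If the algorithm makes at most $B$ queries in $T$, it follows that
$$\sum_{i=1}^k\nu(\{t_1,\dots,t_i\})\le B\qquad\text{for all }t_1<\dots<t_k\text{ in }T. \tag{1}$$

**Lemma 2.6.** *The failure probability is at least $\frac{M}{2N}\,\mathbf E\big[e^{-D\nu(\mathcal R)}\mathbb 1(\mathcal R\neq\emptyset)\big]$.*

For example, take $M_0=1$ and $M=\lfloor N/2\rfloor$. An algorithm that queries each applicant at most $r$ times then fails with probability at least $e^{-rD}/4-o(1)$ as $N\to\infty$, whatever its budget.

For general algorithms, it remains to bound the expectation in Lemma 2.6 under constraint (1). This allocation problem no longer involves the oracle.

**Lemma 2.7.** *Let $b,\varepsilon>0$, $K=\lceil2\sqrt b\rceil$ and $S=(K+1)/2$. Let $\mathcal R$ contain each element $t$ of a finite ordered set $T$ independently with probability $1-e^{-\lambda_t}$, where $0<\lambda_t\le\varepsilon$ and $S\le\sum_t\lambda_t\le S+\varepsilon$. Let $\mu\ge0$ satisfy $\sum_{i\le k}\mu(\{t_1,\dots,t_i\})\le b$ for all $t_1<\dots<t_k$ in $T$. Then*
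$$\mathbf E\big[e^{-\mu(\mathcal R)}\mathbb 1(\mathcal R\ne\emptyset)\big]\ge2e^{-5/4-\varepsilon}\,\Psi(b)-\varepsilon(S+\varepsilon).$$

**Theorem 2.8.** *Let $\eta\in(0,1/2]$ and $B\ge1$. An algorithm that makes at most $B$ queries on the first $\lfloor\eta N\rfloor$ applicants fails with probability at least*
$$\eta\,e^{-5/4}\,\Psi(DB)-o(1)\qquad(N\to\infty),$$
*whatever information it receives after rejecting them.*

Since $e^{-5/4}>2/7$, the case $\eta=1/2$ gives the lower bound of Theorem 2.1.

### 2.3 Time-dependent and unknown accuracy

One theme of [1] is that predictions may become more accurate over time. In our problem, such an improvement does not affect the exponent.

**Corollary 2.9.** *Let $p\in(1/2,1)$ and $D=(2p-1)\ln\frac p{1-p}$, and consider binary answers.*

1. *The guarantee of CREDIT for the $p$-accurate oracle holds whenever each answer is correct with probability at least $p$, given the instance, the labels and the earlier answers.*
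2. *Suppose that the answers on applicant $t$ are independently correct with probability $\pi(t/N)$, where $\pi$ is non-decreasing, continuous at $0$, and $\pi(0)=p$. Then the optimal failure probability, in the worst case over $N$, is $e^{-(1+o(1))\sqrt{DB}}$ as $B\to\infty$.*
3. *There is an algorithm that does not know $p$ and, with the $p$-accurate oracle, fails with probability at most $e^{-(1-o(1))\sqrt{DB}}$ as $B\to\infty$, uniformly in $N$.*

## 3 Secretary problem with a budget in expectation

When predictions are priced, as in [4], the relevant quantity is their expected number. Define $\bar\delta(B)$ like $\delta(B)$, but allow every algorithm whose expected number of queries is at most $B$. The expectation is over the arrival order, the answers and the algorithm's randomness.

**Theorem 3.1.** *For a fixed oracle, $\bar\delta(B)=\Theta(\Psi(2DB))$ as $B\to\infty$. In particular, $\bar\delta(B)=\Theta(\delta(2B))$.*

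No credit is needed in this setting. The algorithm asks for evidence $L-s$ at label $s$, which costs about $L^2/(2D)$ queries on average. By Theorem 2.1, the same failure probability requires about $L^2/D$ queries under a hard budget.

## 4 Prophet inequality with $B$ noisy predictions

Let $X_1,\dots,X_N$ be independent and nonnegative, with known continuous distribution functions and finite means. They are revealed in this order. The oracle and the hard budget are as in Section 2. Write $X^*=\max_iX_i$, and let $\mathsf{ALG}$ be the selected value, or $0$ if nothing is selected.

**Theorem 4.1.** *Let $DB\ge1$. For every instance, there is an algorithm with*
$$\mathbf E[\mathsf{ALG}]\ge\big(1-\kappa\,\Psi(DB)\big)\,\mathbf E[X^*].$$
*Conversely, there is an instance on which every algorithm satisfies*
$$\mathbf E[\mathsf{ALG}]\le\big(1-\tfrac17\Psi(DB)\big)\,\mathbf E[X^*].$$

The algorithm is CREDIT, where a record of value $x$ receives the label $-\ln\mathbf P(X^*\le x)$. It uses only the distribution of the maximum, and does not need to know the arrival order.

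## 5 Conclusion

When noisy questions can be repeated, the optimal loss in the secretary problem and in the prophet inequality is of order $\sqrt{DB}\,e^{-\sqrt{DB}}$. It is attained by sequential tests that demand less evidence as the budget is used. The result relies on each repetition giving new information, so it does not apply to a predictor that always repeats its first answer. Partially correlated answers, and the best constant in front of the rate, remain open.

# Omitted proofs

We use the following standard facts.

- **Bretagnolle–Huber inequality** [3]. For probability measures $\mathbf P_0,\mathbf P_1$ and an event $E$, we have $\mathbf P_1(E)+\mathbf P_0(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbf P_1\|\mathbf P_0)}$.
- **Product formula** [15]. For a unit-rate Poisson process $\Pi$, a bounded interval $I$ and an integrable $f\ge0$ on $I$, we have $\mathbf E\prod_{v\in\Pi\cap I}f(v)=\exp\int_I(f-1)$.
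- **Mecke's formula** [15]. For measurable $f\ge0$, we have $\mathbf E\sum_{u\in\Pi}f(u,\Pi\setminus\{u\})=\int\mathbf E f(u,\Pi)\,du$.

## A Secretary problem with $B$ noisy predictions

### A.1 Proof of Lemma 2.2

The relative ranks of the applicants are independent, and that of applicant $t$ is uniform on $\{1,\dots,t\}$. Partition $[0,\infty)$ into the cells
$$I_t=\Big[\ln\frac Nt,\ \ln\frac N{t-1}\Big),\qquad t=1,\dots,N,$$
where $I_1=[\ln N,\infty)$. The cells meet $\Pi$ independently, and $I_t$ does so with probability $1/t$.

Declare $t$ a record if $I_t$ meets $\Pi$. Otherwise, draw its relative rank uniformly from $\{2,\dots,t\}$. This produces the correct law for the relative ranks.

Given that $I_t$ meets $\Pi$, the point $s=\min(\Pi\cap I_t)$ has density proportional to $e^{-s}$ on $I_t$. Hence $Ne^{-s}$ is uniform on $(t-1,t)$, and $s$ can serve as the label. Later cells are closer to $0$, so the three required properties hold. □

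### A.2 Proof of Lemma 2.3

Call an execution of lines 6–10 a *test*. Suppose that there are $r\ge1$ tests, of lengths $n_1,\dots,n_r$, which start with credits
$$2L=C_1\ge\dots\ge C_r>0.$$
Let $J_k=\varphi^{-1}(C_k)$. For $k<r$, write $\Delta_k=C_k-C_{k+1}$. The update rule gives
$$Dn_k=(J_k+a)\Delta_k=J_{k+1}\Delta_k+(J_k-J_{k+1})\Delta_k+a\Delta_k.$$
We sum the three terms separately.

Since $\varphi^{-1}$ is increasing,
$$\sum_{k<r}J_{k+1}\Delta_k\le\int_0^{2L}\varphi^{-1}(C)\,dC=\int_0^{2L}J\ln\frac{2L}J\,dJ=L^2.$$

Since $n_k\le AC_k$, we have $\Delta_k\le DAC_k/J_k=DA\ln(2eL/J_k)$. The function $J\mapsto\ln(2eL/J)$ is positive and decreasing on $(0,2L]$, so
$$\sum_{k<r}(J_k-J_{k+1})\Delta_k\le DA\int_0^{2L}\ln\frac{2eL}J\,dJ=4DAL.$$

Finally, $\sum_{k<r}a\Delta_k\le2aL$, and the last test satisfies $Dn_r\le2DAL$. Altogether,
$$D\sum_{k\le r}n_k\le L^2+2(a+3DA)L\le(L+\gamma)^2=DB.\qquad\square$$

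### A.3 Proof of Lemma 2.4

The bound in the first statement equals $e^{-m}$. If $m\le0$, this bound is at least $1$, the record is rejected and $C'=C$, so all three statements hold.

Assume now that $m>0$. Then $C>c$, and therefore
$$\lfloor AC\rfloor\ge AC-1\ge\frac{3C}{2H}>0.\tag{2}$$
Let $W_i$ be the value of $W$ after $i$ answers. The length $n$ of the test is a bounded stopping time. Since $W_{n-1}<m$, we have
$$W_n\le m+c=C-2\sqrt{Ls}.\tag{3}$$

*Statement 1.* Under $P_0$, the process $e^{W_i}$ is a martingale with mean $1$. Rejection requires $W_n\ge m$, which has probability at most $e^{-m}$.

*Statement 2.* Under $P_1$, the process $e^{iH-W_i/2}$ is a martingale with mean $1$. If the record is hired, then $n=\lfloor AC\rfloor$ and $W_n<m\le C$. By (2), the stopped martingale is then at least $e^{3C/2-C/2}=e^C$. This has probability at most $e^{-C}$.

*Statement 3.* Let $\theta=1/(J+a/2)$ and $u=\theta a/2=\theta c^2/D$, so that $u\in(0,1)$. Under $P_1$, the variable $\ell$ has mean $D$ and lies in $[-c,c]$. Hoeffding's lemma gives
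$$-\ln\mathbf E\,e^{-\theta\ell}\ \ge\ \theta D-\frac{\theta^2c^2}2\ =\ \theta D\Big(1-\frac u2\Big)\ \ge\ \frac{\theta D}{1+u}\ =\ \frac D{J+a}.$$
Hence $\exp\big(\frac{iD}{J+a}-\theta W_i\big)$ is a supermartingale. We apply optional stopping, then (3), and then the facts $\theta\le1/J$ and $C-2\sqrt{Ls}>0$:
$$\mathbf E\exp\Big(\frac{Dn}{J+a}\Big)\le\exp\Big(\frac{C-2\sqrt{Ls}}J\Big).$$
Since $C=\varphi(J)$ and $1-y\le-\ln y$ for all $y>0$,
$$\frac{C-2\sqrt{Ls}}J=\ln\frac{2L}J+1-\frac{2\sqrt{Ls}}J\le\ln\frac{2L}J-\ln\frac{2\sqrt{Ls}}J=\ln\sqrt{\frac Ls}.$$
On rejection, $e^{-C'}=e^{-C}e^{Dn/(J+a)}$, which proves the statement. □

### A.4 Proof of Lemma 2.5

If $s\ge L$, then $g(s)=1$ and there is nothing to prove. For $u<L$, define
$$Z(u)=e^{-2L}\prod_{v\in\Pi\cap(u,L)}\sqrt{L/v}.$$

First condition on the instance, the labels and $\Pi$. Records with label at least $L$ are rejected without changing the credit. Consider a record with label $u<L$, and let $C$ be the credit when it is reached. None of the earlier records is the best, and those of their labels that are below $L$ are distinct points of $\Pi\cap(u,L)$. Every factor $\sqrt{L/v}$ in $Z(u)$ is at least $1$. Repeated use of Lemma 2.4(3) therefore gives
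$$\mathbf E\big[e^{-C}\,\mathbb 1(\text{the record is reached})\big]\le Z(u).$$
If $\min\Pi=s<L$, the first two statements of Lemma 2.4 now bound the conditional failure probability by
$$e^{c+2\sqrt{Ls}}Z(s)+\sum_{u\in\Pi\cap(s,L)}Z(u).\tag{4}$$

Next condition only on $\min\Pi=s$. Then $\Pi\cap(s,\infty)$ is a unit-rate Poisson process. For $s\le u<L$, the product formula gives
$$\mathbf EZ(u)=\exp\Big(-2L+\int_u^L\big(\sqrt{L/v}-1\big)dv\Big)=\exp\big(-L+u-2\sqrt{Lu}\big).$$
The first term of (4) thus has mean $e^{c+s-L}$. By Mecke's formula and $\sqrt{Lu}\ge u$, the second has mean
$$\int_s^L\mathbf EZ(u)\,du\le e^{-L}\int_0^\infty e^{-u}du=e^{-L}.$$
This proves the bound $g(s)$.

The variable $\min\Pi$ has density $e^{-s}$, so
$$\mathbf E[g(\min\Pi)]\le e^{-L}+\int_0^Le^{-s}\big(e^{-L}+e^{c+s-L}\big)ds\le(2+e^cL)\,e^{-L}.$$
Since $\gamma\ge3DA\ge9D/(2H)\ge9$, the right side is at most $e^c(L+\gamma)e^{-L}=\kappa\,\Psi(DB)$. □

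### A.5 Proof of Lemma 2.6

Let $G$ be the event that there is no record after position $M$. It has probability $M/N\le1/2$ and is independent of the first $M$ relative ranks.

Fix a nonempty $U\subseteq T$, let $t=\max U$, and condition on $\mathcal R=U$. Consider the transcript consisting of the algorithm's random seed, the first $t$ relative ranks, and all answers on applicants $1,\dots,t$. Let $\mathbf P_0$ and $\mathbf P_1$ be its laws given $G$ and given $G^c$, respectively. They compare as follows.

- The seed and the observations of the first $t$ applicants have the same law under both.
- Every answer on an applicant before $t$ has law $P_1$ under both, because $t$ is a record.
- Answers on $t$ have law $P_0$ given $G$, and law $P_1$ given $G^c$.

In particular, $\mathbf P_1$ is the law of the transcript in the null run. The log-likelihood ratio of the transcript is the sum of $\ell$ over the answers on $t$. By Wald's identity, $\mathrm{KL}(\mathbf P_1\|\mathbf P_0)=D\nu(U)$.

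Let $E$ be the event that one of the first $t$ applicants is hired. It is determined by the transcript, so the Bretagnolle–Huber inequality gives
$$\mathbf P_1(E)+\mathbf P_0(E^c)\ge\tfrac12e^{-D\nu(U)}.\tag{5}$$
On $G^c$ the best applicant arrives after $M$, so $E$ implies failure. On $G$ the best applicant is $t$, so $E^c$ implies failure. Both $G$ and $G^c$ have probability at least $M/N$. Averaging over $U$ proves the lemma. □

### A.6 Proof of Lemma 2.7

*Step 1: passing to a Poisson process.* Let $S'=\sum_t\lambda_t$. Partition $[0,S')$ into cells of lengths $\lambda_t$, with later elements of $T$ closer to $0$. We may take $\mathcal R$ to be the set of cells met by a unit-rate Poisson process.

For $S'>s_1>\dots>s_k>0$, define $m_k(s_1,\dots,s_k)$ as follows. It is $0$ if $k\ge2$ and $s_k$ lies in the same cell as $s_{k-1}$. Otherwise, it is $\mu(U)$, where $U$ is the set of cells met by $s_1,\dots,s_k$. The hypothesis on $\mu$ gives
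$$\sum_{k=1}^Km_k(s_1,\dots,s_k)\le b\qquad\text{for all }s_1>\dots>s_K.\tag{6}$$

Some cell contains two points with probability at most $\sum_t\lambda_t^2\le\varepsilon S'$. Each ordered configuration of points in $(0,S')$ has density $e^{-S'}$. Keeping only configurations of at most $K$ points, all below $S$, we obtain
$$\mathbf E\big[e^{-\mu(\mathcal R)}\mathbb 1(\mathcal R\ne\emptyset)\big]+\varepsilon S'\ \ge\ e^{-S-\varepsilon}\,\Sigma,\tag{7}$$
where
$$\Sigma=\sum_{k=1}^K\int_{S>s_1>\dots>s_k>0}e^{-m_k(s_1,\dots,s_k)}\,ds_1\cdots ds_k.$$

*Step 2: a change of measure.* We bound all $K$ integrals using one random decreasing sequence. Let $V_1,\dots,V_K$ be independent and uniform on $(0,1)$, and put
$$\theta_i=\frac{K-i+2}2,\qquad\sigma_0=S,\qquad\sigma_i=\sigma_{i-1}V_i^{1/\theta_i}.$$
Let $q_k$ be the density of $(\sigma_1,\dots,\sigma_k)$, and let $h_k=-\mathbf E\ln q_k$. Here and below, $q_k$ and $m_k$ are evaluated at $(\sigma_1,\dots,\sigma_k)$. Jensen's inequality, applied to the expectation and to the average over $k$, together with (6), gives
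$$\Sigma=\sum_{k=1}^K\mathbf E\,e^{-m_k-\ln q_k}\ge K\exp\Big(-\frac bK+\frac1K\sum_{k=1}^Kh_k\Big).\tag{8}$$

*Step 3: computing the entropies.* The conditional density of $\sigma_i$ given $\sigma_{i-1}$, evaluated at $\sigma_i$, is $\theta_iV_i/\sigma_i$. We have $\mathbf E\ln V_i=-1$ and $\mathbf E\ln\sigma_i=\ln S-\sum_{l\le i}1/\theta_l$. Hence
$$\sum_{k=1}^Kh_k=\sum_{i=1}^K(K-i+1)\Big(\ln\frac S{\theta_i}+1-\sum_{l\le i}\frac1{\theta_l}\Big).$$
Since $\sum_{i=l}^K(K-i+1)=(K-l+1)\theta_l$, the last two terms in the bracket cancel after summation. Substituting $j=K-i+1$ and exchanging sums gives
$$\sum_{k=1}^Kh_k=\sum_{j=1}^Kj\ln\frac{K+1}{j+1}=\sum_{l=1}^K\frac{l(l-1)}2\ln\Big(1+\frac1l\Big).$$
Using $\ln(1+1/l)\ge\frac2{2l+1}$ and $\frac{l(l-1)}{2l+1}\ge\frac l2-\frac34$, we get $\sum_kh_k\ge K(K-2)/4$.

We substitute this into (8) and use $S=(K+1)/2$ and $2\sqrt b\le K\le2\sqrt b+1$:
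$$e^{-S}\Sigma\ge K\exp\Big(-\frac K4-\frac bK-1\Big)\ge2\sqrt b\,e^{-\sqrt b-5/4}.$$
The lemma follows from (7). □

### A.7 Proof of Theorem 2.8

Let $b=DB$, and let $S$ be as in Lemma 2.7. Take $M=\lfloor\eta N\rfloor$ and $M_0=\lfloor Me^{-S}\rfloor$. The positions $t\in T$ are records independently, with probabilities $1-e^{-\lambda_t}$, where $\lambda_t=\ln\frac t{t-1}$.

We have $\sum_t\lambda_t=\ln(M/M_0)\ge S$. As $N\to\infty$, this sum tends to $S$ and $\max_t\lambda_t\to0$. By (1), Lemma 2.7 applies to $\mu=D\nu$ with $\varepsilon\to0$. Lemma 2.6 then gives the stated bound. Its proof involves only the execution up to position $M$, so later information has no effect. □

### A.8 Proof of Corollary 2.9

*Statement 1.* Let $\ell$ be the log-likelihood ratio of the $p$-accurate oracle. At the best applicant, a correct answer has $\ell=-c$, so the conditional mean of $e^\ell$ is at most $1$. At any other record, a correct answer has $\ell=c$, so for every $\theta>0$ the conditional mean of $e^{-\theta\ell}$ is at most its mean under $P_1$. The three processes in A.3 are therefore supermartingales, which is all that proof requires. The other proofs are unchanged.

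*Statement 2.* The upper bound follows from Statement 1. For the lower bound, write $D(q)=(2q-1)\ln\frac q{1-q}$, and fix $\eta\in(0,1/2]$ with $\pi(\eta)<1$. On the first $\lfloor\eta N\rfloor$ applicants, the given oracle can be simulated from the $\pi(\eta)$-accurate oracle by flipping answers at random. Theorem 2.8 gives the lower bound $\eta e^{-5/4}\Psi\big(D(\pi(\eta))B\big)$. Take logarithms, divide by $\sqrt B$, and let first $B\to\infty$ and then $\eta\to0$.

*Statement 3.* Let $n_0=\lceil B^{5/6}\rceil$ and $\varepsilon=B^{-1/8}$. Query the first applicant $n_0$ times, and let $\hat q$ be the fraction of answers equal to $1$. If $\hat q\le1/2+\varepsilon$, hire this applicant. Otherwise, run CREDIT from the first applicant, with accuracy parameter $\hat p=\hat q-\varepsilon$ and budget $B-n_0$. If that budget is too small for CREDIT to be defined, act arbitrarily.

By Hoeffding's inequality, $\hat q$ is within $\varepsilon$ of its conditional mean, except with probability at most $2e^{-2B^{7/12}}$. Suppose that it is, and that $B$ is large. If the first applicant is the best, it is hired. If not, CREDIT runs with $\hat p\in[p-2\varepsilon,p]$.

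Given that the first applicant is not the best, $\hat p$ is independent of the arrival order. By Statement 1, the failure probability is at most
$$2e^{-2B^{7/12}}+\sup_{q\in[p-2\varepsilon,\,p]}\kappa(q)\,\Psi\big(D(q)(B-n_0)\big),$$
where $\kappa(q)$ is the constant for the $q$-accurate oracle. Both $\kappa(q)$ and $D(q)$ are continuous at $p$, so this is $e^{-(1-o(1))\sqrt{DB}}$. □

## B Secretary problem with a budget in expectation

### B.1 Proof of Theorem 3.1

*Upper bound.* Let $D'=\mathrm{KL}(P_0\|P_1)$, $\gamma'=c+D/D'$ and $L=\sqrt{2DB}-\gamma'$, which is positive for large $B$. Use the labels of Lemma 2.2. Reject all non-records and all records with label at least $L$. At a record with label $s<L$, accumulate the log-likelihood ratio $W$ until $W\ge L-s$ or $W\le-L$. Reject in the first case and hire in the second.

The process $e^W$ is a martingale under $P_0$, and $e^{-W}$ is a martingale under $P_1$. A test therefore rejects the best applicant with probability at most $e^{s-L}$, and hires any other record with probability at most $e^{-L}$. The expected number of labels below $L$ is at most $L$. Hence the failure probability is at most
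$$e^{-L}+\int_0^Le^{-s}e^{s-L}ds+Le^{-L}=(2L+1)e^{-L}=O(\Psi(2DB)).$$

By Wald's identity, the mean length of a test is at most $(L+c)/D'$ at the best applicant, and at most $(L-s+c)/D$ at another record with label $s$. The expected number of queries is thus at most
$$\frac{L^2/2+cL}D+\frac{L+c}{D'}\le\frac{(L+\gamma')^2}{2D}=B.$$

*Lower bound.* Let $\rho=\sqrt{2DB}$ and assume $\rho\ge1$. Take $T=\{t:Ne^{-\rho-2}<t\le N/2\}$ and $M=\lfloor N/2\rfloor$, with $N$ large. Let $\nu_t$ be the expected number of queries on $t$ in the null run, given that $t$ is a record. For $t\in T$,
$$\mathbf P(\max\mathcal R=t)=\frac1M,\qquad\mathbf E[\nu(\mathcal R)\mid\max\mathcal R=t]=\nu_t.$$
The proof of Lemma 2.6 only needs the number of queries to have finite mean. By that lemma and Jensen's inequality, the failure probability $f$ satisfies
$$f\ge\frac1{2N}\sum_{t\in T}e^{-D\nu_t}.$$

Applicant $t$ is a record but not the best with probability $w_t=1/t-1/N$. Given this event, the execution up to $t$ has the law of the null run given that $t$ is a record. Hence $\sum_{t\in T}w_t\nu_t\le B$.

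Let $w=\sum_{t\in T}w_t$. Since $1/N\ge w_t\,t/N$, a second use of Jensen's inequality gives
$$f\ge\frac12\sum_{t\in T}w_te^{-\ln(N/t)-D\nu_t}\ge\frac w2\exp\Big(-\frac{DB+\sum_{t\in T}w_t\ln(N/t)}w\Big).$$
As $N\to\infty$,
$$w\to\rho+2-\ln2-\tfrac12+e^{-\rho-2}>\rho,\qquad\sum_{t\in T}\frac{\ln(N/t)}t\to\frac{(\rho+2)^2-(\ln2)^2}2.$$
Using $w_t\le1/t$, we conclude that for large $N$,
$$f\ge\frac\rho2\exp\Big(-\frac{\rho^2+(\rho+2)^2}{2\rho}\Big)\ge\frac{e^{-4}}2\,\Psi(2DB).$$
The comparison with $\delta(2B)$ follows from Theorem 2.1. □

## C Prophet inequality with $B$ noisy predictions

### C.1 Proof of Theorem 4.1

*The guarantee.* We may assume $\sqrt{DB}>\gamma$, since the claim is otherwise trivial. Let $F_i$ be the distribution function of $X_i$, and let $F=\prod_iF_i$ be that of $X^*$.

Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes, where $\Pi_i$ lives on $\{F_i>0\}$ and has on average $-\ln F_i(x)$ points above $x$. The largest point of $\Pi_i$ has distribution function $F_i$, so we may take $X_i=\max\Pi_i$.

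The union of these processes has on average $-\ln F(x)$ points above $x$. Since $F$ is continuous, the map $x\mapsto-\ln F(x)$ sends the part of this union in $\{F>0\}$ to a unit-rate Poisson process $\Pi$ on $(0,\infty)$. Almost surely, distinct points have distinct images, and the image of $X^*$ is $\min\Pi$. The labels $-\ln F(X_i)$ of the records thus form a Poisson labelling.

Almost surely $X^*=F^{-1}(e^{-\min\Pi})$, where $F^{-1}$ is the quantile function. This is a non-increasing function of $\min\Pi$, while the function $g$ of Lemma 2.5 is non-decreasing. That lemma and Chebyshev's association inequality give
$$\mathbf E[X^*-\mathsf{ALG}]\le\mathbf E[X^*g(\min\Pi)]\le\mathbf E[X^*]\,\mathbf E[g(\min\Pi)]\le\kappa\,\Psi(DB)\,\mathbf E[X^*].$$

*The hard instance.* As in the single-threshold lower bound of [11], we use a stream of nearly equal values followed by a rare large one. Let $b=DB$, let $S$ be as in Lemma 2.7, and fix an integer $n\ge1$ and $\eta\in(0,1/2)$.

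- For $t\le n$, with probability $1-e^{-S/n}$ the value $X_t$ is uniform on $[1+\eta\frac{t-1}n,\,1+\eta\frac tn]$. Otherwise it is uniform on $[0,\eta]$.
- With probability $\eta$, the value $X_{n+1}$ is uniform on $[1/\eta,\,1/\eta+1]$. Otherwise it is uniform on $[0,\eta]$.

Then $\mathbf E[X^*]\le2+2\eta$.

Let $\mathcal R=\{t\le n:X_t\ge1\}$ and $G=\{X_{n+1}\le\eta\}$. For any algorithm, define $\nu$ as in Section 2.2, using this set $\mathcal R$. Inequality (1) holds because the values are independent.

Condition on $\mathcal R=U\ne\emptyset$, and let $t=\max U$. Then $t$ is a record, it is the maximum exactly when $G$ occurs, and $G$ is independent of $X_1,\dots,X_n$. The three properties listed in A.5 therefore hold, with values in place of relative ranks. Hence (5) holds for the event $E$ that one of the first $t$ values is selected.

On $G^c\cap E$, we have $X^*-\mathsf{ALG}\ge1/\eta-1-\eta$. On $G\cap E^c$, we have $X^*-\mathsf{ALG}\ge1-\eta$. After weighting by $\mathbf P(G^c)=\eta$ and $\mathbf P(G)=1-\eta$, respectively, both losses are at least $1-2\eta$. Averaging (5) over $U$ gives
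$$\frac{\mathbf E[X^*-\mathsf{ALG}]}{\mathbf E[X^*]}\ge\frac{1-2\eta}{4(1+\eta)}\,\mathbf E\big[e^{-D\nu(\mathcal R)}\mathbb 1(\mathcal R\ne\emptyset)\big].$$

Apply Lemma 2.7 with $\mu=D\nu$ and $\varepsilon=S/n$. The resulting lower bound does not depend on the algorithm, and tends to $\frac12e^{-5/4}\Psi(DB)$ as $n\to\infty$ and $\eta\to0$. Since $\frac12e^{-5/4}>\frac17$, a large enough $n$ and a small enough $\eta$ give the required instance. □
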